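\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{comment}{Comment}
\newtheorem*{question}{Question}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf The Best and the Worst Order of Units for Ordered Nested Group Testing Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ independent units with known defect probabilities $p_1,\dots,p_n$ are to be classified by a nested group testing procedure that preserves an order fixed in advance. Malinovsky and Skorniakov found the optimal such procedure when the $p_i$ are in nondecreasing order and lie in $\bigl[1-\frac1{\sqrt2},\frac{3-\sqrt5}2\bigr]$. We ask where this order stands among all $n!$ orders, and which order is the best. Assuming only that $p_i\ge1-\frac1{\sqrt2}$ for all $i$, we determine the structure of an optimal order and compute one exactly in $O(n^4\log n)$ operations. It consists of chains in which safer and riskier units alternate, and it cannot be read off from the ranks of the $p_i$. On the interval above, the nondecreasing order is within $1/5$ of a test of the \emph{worst} order for every $n$. A random order improves on it by at least $\frac15\sum_i(p_i-\bar p)^2-O(1)$ tests.
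\end{abstract}

\section{Introduction}

\subsection{Overview}
A group test reveals whether a pool of units contains a defective one. The method goes back to \cite{D1943}; see \cite{Dh1999} and \cite{AJS2019} for its history and its variants. We consider independent units and error-free adaptive tests. Every unit must be classified, and the cost of a procedure is its expected number of tests. When the units carry different risks, the tester has to choose both an order of the units and a procedure for that order. The second choice is a problem of dynamic programming. This paper concerns the first.

\subsection{Homogeneous setting}
If all units have the same defect probability $p$, the order plays no role. Individual testing is optimal for $p\ge(3-\sqrt5)/2$ \citep{U1960}. \cite{SG1959} introduced the \emph{nested} procedures, which search inside a contaminated pool until they have located a defective, and they computed the best one. \cite{YH1990} proved that testing in pairs is an optimal nested procedure for all $n$ exactly when $p$ belongs to
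\[
I=\Bigl[1-\tfrac1{\sqrt2},\ \tfrac{3-\sqrt5}2\Bigr].
\]

\subsection{Generalized group testing and the choice of order}
Now let unit $u_i$ be defective with probability $p_i\in(0,1)$, and put $q_i=1-p_i$ \citep{S1960}. Whenever an order $\pi$ is under discussion, we number the units along $\pi$.

\begin{definition}[Ordered nested procedure (ONP)]
An ONP always tests an initial segment of the list of unclassified units. If some such segment is known to be contaminated, the next pool is a proper initial part of the shortest one. A unit is classified as soon as its status can be deduced. We write $T(\pi)$ for the least cost of an ONP for the order $\pi$.
\end{definition}

\begin{definition}[Pairwise algorithms]
The \emph{ordered pairwise algorithm} pools the first two unclassified units. If the pool is positive, it tests the first of them, called the lead. A good lead shows that the other unit is defective. After a defective lead, the other unit stays at the front of the list. A last remaining unit is tested alone. This is an ONP, and we denote its cost by $t(\pi)$.

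The \emph{generalized pairwise testing algorithm} (GPTA) of \cite{M2020} differs only in taking as lead the member of the pair with the smaller $p_i$.
\end{definition}

The two algorithms coincide when $p_1\le\dots\le p_n$. Let $t^{\uparrow}$ be their cost for this order. \cite{KS1988} showed how to compute $T(\pi)$ for one given order in $O(n^3)$ operations. \cite{MS2025} proved that $T(\pi)=t^{\uparrow}$ for the nondecreasing order when all $p_i\in I$, as conjectured by \cite{M2020}. Their theorem suggests the following.

\begin{question}
Where does $t^{\uparrow}$ lie among the $n!$ numbers $T(\pi)$? Which order gives the smallest of them, and can it be found efficiently?
\end{question}

For Dorfman's procedure, sorting by risk is optimal \citep{H1975}. For the modified Dorfman and Sterrett procedures it need not be \citep{M2019}. The work closest to our question is \cite{M2020}. It tabulates $T(\pi)$ for one population of four units, where the sorted order is not the best, and it asks whether the best order for the GPTA is tractable. It also records that Dorfman's was the only nested procedure with a known optimal arrangement. We know of no earlier polynomial algorithm for $\min_\pi T(\pi)$ on an interval of probabilities in which pooling is useful, and of no study of $\max_\pi T(\pi)$.

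Below we compute the minimum when all $p_i\ge1-1/\sqrt2$, and we locate the maximum up to $1/5$ of a test when all $p_i\in I$.

\section{Main Results}
A \emph{chain} is a nonempty sequence $C=(q_1,\dots,q_m)$ of numbers in $(0,1)$. Put
\begin{equation}\label{e:y}
y_m=q_m,\qquad y_i=1-q_iy_{i+1}\quad(i<m),\qquad f(C)=\sum_{i=1}^m y_i .
\end{equation}
We call $y_1$ the \emph{key} of $C$. An \emph{arrangement} is a partition of the $n$ given numbers $q_i$ into chains. Its \emph{value} is the sum of $f$ over these chains. Let $P=\sum_{i=1}^np_i$.

\begin{lem}\label{l:cost}
Let $\pi$ be any order.
\begin{itemize}
\item[(i)] $t(\pi)=P+f(q_1,\dots,q_n)$.
\item[(ii)] If all $p_i\ge1-1/\sqrt2$, then
\[
T(\pi)=P+\sum_{i=1}^n z_i,\qquad\text{where } z_n=q_n,\quad z_i=\min\{q_i,\,1-q_iz_{i+1}\}.
\]
An optimal ONP cuts the order after each $i$ with $z_i=q_i$ and runs the ordered pairwise algorithm on each resulting chain.
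\end{itemize}
\end{lem}

In the range of part (ii), $\min_\pi T(\pi)-P$ is therefore the least value of an arrangement. We shall find it among $O(n^3)$ candidates.

For a multiset $M$ of numbers, define sequences $W_0(M)$ and $W_1(M)$ as follows. If $|M|\le1$, both list $M$. Otherwise,
\begin{align*}
W_0(M)&=(\text{second largest},\ W_1(\text{the rest}),\ \text{largest}),\\
W_1(M)&=(\text{second smallest},\ W_0(\text{the rest}),\ \text{smallest}).
\end{align*}

\begin{definition}[The candidate $\mathcal A(k,\ell,d)$]\label{d:cand}
Let $k,\ell,d\ge0$ be integers with $k+2\ell+d\le n-1$. Write $n-1-k-2\ell-d=2e+\varepsilon$, where $\varepsilon\in\{0,1\}$.
\begin{itemize}
\item[\underline{Step 0:}] Sort the $q_i$ increasingly and split them into consecutive blocks of the indicated sizes:
\[
\underbrace{B_{\rm odd}}_{k}\quad\underbrace{b}_{1}\quad\underbrace{B_{\rm even}}_{\ell}\quad
\underbrace{L}_{e}\quad\underbrace{M}_{d}\quad\underbrace{H}_{e+\ell+\varepsilon}.
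\]
\item[\underline{Step 1:}] Form two piles of chains. The \emph{odd pile} receives the elements of $B_{\rm odd}$ and the \emph{even pile} those of $B_{\rm even}$, each as a chain of length one. Add the chain $(W_\varepsilon(M),b)$ to the odd pile if $\varepsilon=0$, and to the even pile if $\varepsilon=1$.
\item[\underline{Step 2:}] An \emph{odd move} takes a chain of largest key from the odd pile, prefixes the largest unused element of $L$, and puts the result in the even pile. An \emph{even move} takes a chain of smallest key from the even pile, prefixes the smallest unused element of $H$, and puts the result in the odd pile.

Make $\varepsilon$ even moves. Then, $e$ times, make an odd move followed by an even move. Finally, make $\ell$ even moves.
\end{itemize}
The resulting $k+\ell+1$ chains form $\mathcal A(k,\ell,d)$. Ties may be broken arbitrarily.
\end{definition}

\begin{thm}\label{t:best}
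Let $p_i\ge1-1/\sqrt2$ for all $i$. Take a candidate of least value and concatenate its chains in any sequence. The resulting order minimizes $T(\pi)$ over all $n!$ orders, and the minimum is attained by running the ordered pairwise algorithm on each chain. This order is found in $O(n^4\log n)$ arithmetic operations and comparisons. If all $p_i\in I$, the candidates with $k=0$ suffice, and the bound becomes $O(n^3\log n)$.
\end{thm}

If the pairwise algorithm is run without cuts, the answer is more explicit and holds for all probabilities.

\begin{thm}\label{t:one}
For arbitrary $p_i\in(0,1)$, the cost $t(\pi)$ is minimized by one of the orders $\mathcal A(0,0,d)$, $0\le d\le n-1$. Each of these depends only on the ranks of the $p_i$.
\end{thm}

For example, let $n=9$ and write $j$ for the $j$-th smallest $q_i$. Then $d=0$ gives $(9,2,8,3,7,4,6,5,1)$, and $d=4$ gives $(9,2,8,3,6,5,4,7,1)$.

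The last theorem places the nondecreasing order near the other extreme.

\begin{thm}\label{t:worst}
Let $p_i\in I$ for all $i$, and let $\bar p=P/n$.
\begin{itemize}
\item[(i)] For every order $\pi$,
\[
T(\pi)\le t(\pi)\le t^{\uparrow}+\frac15-\frac1{140}\sum_{i=1}^{n-2}(p_{i+1}-p_i)^2 .
\]
\item[(ii)] For every order, the cost of the GPTA is at most $t^{\uparrow}+1/5$.
\item[(iii)] For a uniformly random order,
\[
\mathbb E\,t(\pi)\le t^{\uparrow}-\frac15\sum_{i=1}^n(p_i-\bar p)^2+O(1),
\]
with an absolute implied constant.
\end{itemize}
\end{thm}

\begin{comment}
\begin{enumerate}
\item[(a)] In Example 1 of \cite{M2020}, the $q_i$ are $0.62$, $0.62$, $0.65$, $0.68$. The candidate $\mathcal A(0,1,0)$ consists of $(0.68,0.62)$ and $(0.65,0.62)$. Its cost is $3.8454$, the smallest ONP cost in the exhaustive table given there. For a larger example, put half of the $p_i$ at each endpoint of $I$. As $n\to\infty$, the sorted order costs $0.9393$ tests per unit, while chains of one safe and one risky unit cost $0.9279$. The saving over individual testing grows by about $19\%$.

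\item[(b)] No order defined by ranks alone is always optimal. Let $n=7$, and let the $q_i$ be algebraically independent and close to a common value $q$. For $q=0.65$ every optimal order has $q_5>q_6$, whereas for $q=0.7$ every optimal order has $q_5<q_6$. We verify this after Lemma~\ref{l:within}.

\item[(c)] Theorem~\ref{t:best} concerns the Kurtz--Sidi class of ONPs. In an unsorted order the GPTA generally leaves this class, so the theorem does not determine the best order for the GPTA or decide Conjecture 2 of \cite{M2020}. If some $p_i<1-1/\sqrt2$, our proof still gives the best order and procedure among ONPs whose pools have at most two units.

\item[(d)] The pairwise recursion and the description of an ONP by an alphabetic tree are taken from \cite{MS2025}. Improving a sequence by reversing a segment is a classical device for continuants \citep{MS1956,R1983}, and the patterns $W_\varepsilon$ resemble the extremal tours of \cite{S1957}. Our exchanges between chains are in the spirit of the branch exchanges of \cite{ARW2021}, and Step 2 builds from the bottom up as in \cite{H1952}. \cite{KMS2024} order affine maps so as to optimize the final value of their composition. In \eqref{e:y} all intermediate values count, and the partition into chains must be chosen as well.
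\end{enumerate}
\end{comment}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{l:cost}]
(i) Let $t_i$ be the cost on $u_i,\dots,u_n$. Then $t_{n+1}=0$, $t_n=1$ and
\[
t_i=2-q_iq_{i+1}+p_it_{i+1}+q_it_{i+2}\qquad(i<n).
\]
The numbers $y_i=t_i-t_{i+1}-p_i$ therefore satisfy \eqref{e:y}, and summing them gives (i).

(ii) Until it finds the first defective or clears all units, an ONP is a binary tree with leaves $1,\dots,n+1$ from left to right. Leaf $j\le n$ means that $u_j$ is the first defective, and leaf $n+1$ means that there is none. Every such tree can be used. On reaching leaf $j$, the procedure has learned nothing about $u_{j+1},\dots,u_n$. Hence an optimal ONP may start with any tree of least expected depth. Among these trees, choose one whose first pool has the least size $h$. Put $Q_j=q_1\cdots q_j$.

Suppose that $h\ge3$. Write the tree as $((A,B),R)$, where $A$ has leaves $1,\dots,j$ and $B$ has leaves $j+1,\dots,h$. The subtrees $A,B,R$ have probabilities $1-Q_j$, $Q_j-Q_h$ and $Q_h$.
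\begin{itemize}
\item If $j\ge2$, passing to $(A,(B,R))$ changes the expected depth by $Q_h+Q_j-1\le2q_1q_2-1\le0$.
\item If $j=1$, write $B=(B_1,B_2)$. Passing to $((A,B_1),(B_2,R))$ changes it by $2Q_h-Q_1\le q_1(2q_2q_3-1)\le0$.
\end{itemize}
In both cases the first pool shrinks, a contradiction. So $h\le2$, and the optimal costs $T_i$ on $u_i,\dots,u_n$ satisfy
\[
T_i=\min\{1+T_{i+1},\ 2-q_iq_{i+1}+p_iT_{i+1}+q_iT_{i+2}\}\qquad(i<n).
\]
With $z_i=T_i-T_{i+1}-p_i$, this is the stated recursion. When $u_i$ heads the list and no contaminated set is known, it is thus optimal to test $u_i$ alone if $z_i=q_i$, and to pool it with $u_{i+1}$ otherwise. This is the procedure described in (ii).
\end{proof}

Theorems \ref{t:best} and \ref{t:one} rest on four lemmas about optimal arrangements. We first set up their notation. For a chain $(q_1,\dots,q_m)$, put
\[
x_1=1,\qquad x_{i+1}=1-q_ix_i .
\]
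Apart from $x_1$, all $x_i$ and $y_i$ lie in $(0,1)$. Note that $x_i$ depends only on the entries before position $i$, and $y_i$ only on those from position $i$ on. Since $x_iy_i+y_{i+1}=x_i+x_{i+1}y_{i+1}$, induction on $i$ gives
\begin{align}
f&=\sum_{h<i}x_h+x_iy_i+\sum_{h>i}y_h&&(i\le m),\label{e:cut}\\
f&=\sum_{h\le i}x_h-x_iq_iy_{i+1}+\sum_{h>i}y_h&&(i<m).\label{e:three}
\end{align}
We also use the following fact about positive numbers.
\begin{itemize}
\item[(E)] If none of the interchanges $a\leftrightarrow a'$, $b\leftrightarrow b'$, $c\leftrightarrow c'$ increases $abc+a'b'c'$, then $a-a'$, $b-b'$, $c-c'$ are all nonnegative or all nonpositive.
\end{itemize}
Indeed, the product of the two summands is fixed, so their sum increases strictly with $|\log(a/a')+\log(b/b')+\log(c/c')|$. If both signs occur among the three logarithms, changing one sign increases this quantity.

In Lemmas \ref{l:between}--\ref{l:rebuild}, \emph{the given numbers are algebraically independent over $\mathbb Q$, and we fix an arrangement of least value}. Distinct rational polynomials in the $q_i$ then take distinct values. In particular, $y$-values from different chains differ, and within a chain $x_i\ne y_{j+1}$ for $i\le j<m$.

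Write the chains as the left-justified rows of an array, in increasing order of their keys. The cell $\alpha=(r,i)$ in row $r$ and column $i$ carries the numbers $q_\alpha,x_\alpha,y_\alpha$. It is \emph{odd} or \emph{even} according to the parity of $i$. It is \emph{terminal} if it ends its row, and \emph{inner} otherwise. Its left and right neighbours, if they exist, are $\alpha^-$ and $\alpha^+$. We order the cells column by column:
\[
(r,i)\prec(r',j)\iff i<j,\ \text{ or }\ i=j\text{ and }r<r'.
\]

\begin{lem}\label{l:between}
\begin{itemize}
\item[(i)] Every terminal entry is smaller than every inner entry.
\item[(ii)] Let $\alpha\prec\beta$ lie in different rows. If $\alpha$ is odd, then $y_\alpha<y_\beta$, and also $q_\alpha>q_\beta$ provided that both cells are inner. If $\alpha$ is even, both inequalities are reversed.
\end{itemize}
\end{lem}

\begin{proof}
(i) By \eqref{e:three}, the value is strictly decreasing in each inner entry. By \eqref{e:cut} with $i=m$, it is strictly increasing in each terminal entry. Swapping a pair that violates (i) would therefore lower it.

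(ii) For cells in different rows, write $\alpha\rhd\beta$ if $x_\alpha\ge x_\beta$ and $y_\alpha<y_\beta$. We may exchange the parts of the two rows to the left of $\alpha$ and of $\beta$, even if one part is empty. By \eqref{e:cut} and optimality,
\[
(x_\alpha-x_\beta)(y_\alpha-y_\beta)\le0 .
\]
It follows that $\alpha\rhd\beta$ whenever $\alpha\prec\beta$ and $\alpha$ lies in column 1. Indeed, either $x_\beta<1=x_\alpha$, or $\beta$ also lies in column 1 and the order of the rows applies.

Next suppose that $\alpha\rhd\beta$ and that both cells are inner. The two left parts, the two entries and the two right parts can be exchanged separately. By \eqref{e:three}, fact (E) applies to
\[
x_\alpha q_\alpha y_{\alpha^+}+x_\beta q_\beta y_{\beta^+}.
\]
The inequality $y_\alpha<y_\beta$ says that $q_\alpha y_{\alpha^+}>q_\beta y_{\beta^+}$. Hence $q_\alpha>q_\beta$ and $y_{\alpha^+}>y_{\beta^+}$, and then $x_{\alpha^+}<x_{\beta^+}$. Thus, for inner cells,
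\begin{equation}\label{e:flip}
\alpha\rhd\beta\quad\Longrightarrow\quad q_\alpha>q_\beta\ \text{ and }\ \beta^+\rhd\alpha^+ .
\end{equation}
Given $\alpha=(r,i)\prec\beta=(r',j)$, start from $(r,1)\rhd(r',j-i+1)$ and apply \eqref{e:flip} $i-1$ times. We obtain $\alpha\rhd\beta$ for odd $i$, and $\beta\rhd\alpha$ for even $i$. One more use of \eqref{e:flip} compares the entries.
\end{proof}

\begin{lem}\label{l:within}
Let $(q_1,\dots,q_m)$ be a row and put $N=m-1$. There is an index $s$, with $s=m$ or $2\le s\le N-1$, such that
\begin{equation}\label{e:zigzag}
(-1)^{i-1}(q_i-q_j)>0\qquad\text{whenever } i<s \text{ and } i<j\le N .
\end{equation}
If $s<m$, then $(q_s,\dots,q_N)$ has the pattern $W_0$ for odd $s$ and $W_1$ for even $s$, and
\begin{equation}\label{e:fold}
(-1)^{s-1}(y_s-y_N)>0 .
\end{equation}
\end{lem}

When $s<m$, we say that the row \emph{folds} at $s$.

\begin{proof}
Expanding \eqref{e:y} gives
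\begin{equation}\label{e:expand}
f=\sum_{1\le a\le b\le m}c_b\prod_{h=a}^{b-1}(-q_h),\qquad c_b=1\ \ (b<m),\quad c_m=q_m .
\end{equation}
Fix $i<j\le N$. The terms containing exactly one of $q_i,q_j$ add up to $-(x_iq_iA+y_{j+1}q_jB)$, where
\[
A=\sum_{b=i+1}^{j}\ \prod_{h=i+1}^{b-1}(-q_h),\qquad
B=\sum_{a=i+1}^{j}\ \prod_{h=a}^{j-1}(-q_h).
\]
Both $A$ and $B$ arise from $1$ by applying maps $v\mapsto1-qv$, so they are positive. Reversing $(q_{i+1},\dots,q_{j-1})$ interchanges them. The sum of all other terms of \eqref{e:expand} is unchanged by this reversal, and also by swapping $q_i$ with $q_j$. Doing both has the effect of interchanging $x_i$ and $y_{j+1}$. So (E) applies and gives
\begin{equation}\label{e:sign}
\sgn(q_i-q_j)=\sgn(x_i-y_{j+1})\qquad(i<j\le N).
\end{equation}

For $1\le i\le j\le N$, put $\sigma(i,j)=(-1)^{i-1}\sgn(x_i-y_{j+1})$. Since $x_{i+1}-y_j=q_jy_{j+1}-q_ix_i$, \eqref{e:sign} shows that $\sigma(i+1,j-1)=\sigma(i,j)$ for $j\ge i+2$. Thus $\sigma(i,j)$ depends only on $i+j$, and we denote it by $\sigma_{i+j}$. As $x_1=1$, we have $\sigma_c=1$ for $c\le N+1$.

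If $\sigma_c=1$ for all $c\le2N-1$, take $s=m$. Otherwise let $s+N$ be the least $c$ with $\sigma_c=-1$, so that $2\le s\le N-1$. In both cases \eqref{e:zigzag} follows from \eqref{e:sign}.

Assume that $s<m$, and take $i<j\le N$ with $i+j=s+N$. Then $\sigma(i,j)=-1$, while $\sigma(i,h)=1$ for $i<h<j$. If $i$ is odd, \eqref{e:sign} shows that $q_j$ is the largest and $q_i$ the second largest of $q_i,\dots,q_j$. If $i$ is even, they are the smallest and the second smallest. This is the stated pattern.

Finally, $\sigma(s,s)=1$ and $\sigma(s,N)=-1$. For odd $s$, this gives $y_{s+1}<x_s<y_m$ and $q_s<q_N$, so that
\[
y_s=1-q_sy_{s+1}>1-q_Ny_m=y_N .
\]
For even $s$, all these inequalities are reversed. This proves \eqref{e:fold}.
\end{proof}

We can now verify Comment 1(b). If all $q_i$ equal $q\in\{0.65,0.7\}$, then $y_i-\frac1{1+q}=(-q)^{7-i}\bigl(q-\frac1{1+q}\bigr)$, so $y_i<q$ for $i<7$. By Lemma~\ref{l:cost}, $T(\pi)=t(\pi)$ for all orders at nearby points. An optimal order is then an optimal arrangement with one row, and \eqref{e:sign} gives $\sgn(q_5-q_6)=\sgn(x_5-q_7)$. It remains to note that $x_5=0.676\ldots$ for $q=0.65$, and $x_5=0.6871$ for $q=0.7$.

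\begin{lem}\label{l:last}
Suppose that row $r$ folds at $s$, and let $\gamma=(r,s)$. Then $\gamma$ comes after every cell of another row that is inner or has the parity of $\gamma$. Moreover, row $r$ contains the last cell of the array. In particular, at most one row folds.
\end{lem}

\begin{proof}
Suppose that a row $r'\ne r$ has a cell $\beta\succ\gamma$ of the parity of $\gamma$, and take the first such cell in that row. Either $\beta=(r',s)$ with $r'>r$, or $\beta=(r',s+2)$ with $r'<r$. Let $\nu=(r,N)$ be the last inner cell of row $r$.

Let $s$ be odd. Lemma~\ref{l:between}(ii) gives $y_\gamma<y_\beta$. If $\beta\prec\nu$, it also gives $y_\beta<y_\nu$. If $\nu\prec\beta$, then $N=s+1$, so $\nu$ is even and again $y_\beta<y_\nu$. Hence $y_\gamma<y_\nu$, contrary to \eqref{e:fold}. For even $s$, reverse the inequalities between the $y$-values.

Thus any $\beta\succ\gamma$ in another row has the opposite parity. It is terminal, since otherwise $\beta^+$ would be a cell of the kind just excluded. For the same reason $\beta^-\prec\gamma$, and hence $\beta\prec\gamma^+$. So the last cell lies in row $r$.
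\end{proof}

\begin{lem}\label{l:rebuild}
The arrangement is one of the candidates $\mathcal A(k,\ell,d)$. If all $p_i$ lie in the interior of $I$, one can take $k=0$.
\end{lem}

\begin{proof}
Let $\omega=(r,m)$ be the last cell, let $s$ be the index given by Lemma~\ref{l:within} for row $r$, and put $\gamma=(r,s)$. Thus $\gamma=\omega$ if row $r$ does not fold. No other row folds, by Lemma~\ref{l:last}. Put $d=m-s$, and let $\varepsilon=0$ for odd $s$ and $\varepsilon=1$ for even $s$. Among the other rows, let $k$ have odd length and $\ell$ have even length.

Call an inner cell \emph{ordinary} unless it is one of $(r,s),\dots,(r,m-1)$. Let $e$ be the number of even ordinary cells. Counting row by row, there are $e+\ell+\varepsilon$ odd ordinary cells. Hence $n-1-k-2\ell-d=2e+\varepsilon$.

\emph{Step 1: the blocks.} By Lemma~\ref{l:between}(i), the terminal cells hold the $k+\ell+1$ smallest numbers. At a terminal cell $y=q$. Comparing with $\omega$ by Lemma~\ref{l:between}(ii), we see that the other odd terminal cells hold $B_{\rm odd}$, the cell $\omega$ holds $b$, and the other even terminal cells hold $B_{\rm even}$.

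By Lemma~\ref{l:between}(ii) and \eqref{e:zigzag}, an odd ordinary entry exceeds all later inner entries, and an even ordinary entry is smaller than all later inner entries. By Lemma~\ref{l:last}, the $d$ remaining inner cells come after all ordinary cells. Therefore, read along $\prec$, the even ordinary cells hold $L$ in increasing order, and the odd ordinary cells hold $H$ in decreasing order. The $d$ remaining inner cells hold $M$. By Lemma~\ref{l:within}, the part of row $r$ starting at $\gamma$ is $(W_\varepsilon(M),b)$.

\emph{Step 2: the moves.} Identify each cell with the part of its row that starts there, and disregard the cells to the right of $\gamma$ in row $r$. Every remaining cell is either ordinary or \emph{initial}, that is, one of the chains placed in the piles in Step 1 of Definition~\ref{d:cand}. List the remaining odd cells as $\lambda_1\succ\lambda_2\succ\cdots$ and the remaining even cells as $\eta_1\succ\eta_2\succ\cdots$. By Lemma~\ref{l:last}, or because $\gamma=\omega$,
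\begin{equation}\label{e:seed}
\gamma=\lambda_1\ \text{ if }\varepsilon=0,\qquad \gamma=\eta_1\ \text{ if }\varepsilon=1 .
\end{equation}
The map $\alpha\mapsto\alpha^-$ is an order-preserving bijection from the remaining cells outside column 1 onto the ordinary cells. So $\lambda_j^-$ holds the $j$-th largest element of $L$ for $j\le e$, and $\eta_j^-$ holds the $j$-th smallest element of $H$.

It now suffices to show that the $j$-th odd move takes $\lambda_j$ and the $j$-th even move takes $\eta_j$. Assume this for all earlier moves. The two piles together then contain exactly one cell of each row, placed in the pile of its parity.

First, the required cell is present. If $\lambda_j$ is not initial, then $\lambda_j=\eta_i^-$, where $i$ is the number of ordinary cells among $\lambda_1,\dots,\lambda_j$. By \eqref{e:seed}, $i\le j-1+\varepsilon$, which is the number of even moves preceding the $j$-th odd move. Similarly, if $\eta_j$ is not initial, then $\eta_j=\lambda_i^-$ with $i\le\min\{j-\varepsilon,e\}$, which is the number of odd moves preceding the $j$-th even move. So the required cell has entered its pile, and it has not yet been taken.

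Second, it is the one selected. Every other cell in that pile lies in another row. It also precedes the required cell, since all later cells of this parity have been taken. By Lemma~\ref{l:between}(ii), $\lambda_j$ has the largest key in the odd pile at its turn, and $\eta_j$ has the smallest key in the even pile at its turn. This completes the induction.

\emph{Step 3: the interval $I$.} Here all $q_i>\varphi=(\sqrt5-1)/2$, and $1-\varphi^2=\varphi$. Suppose that $\alpha\ne\omega$ is an odd terminal cell. If its row has length one, append that row to row $r$. By \eqref{e:cut}, the value changes by $x_\omega(1-q_\omega q_\alpha-q_\omega)<0$, which is impossible. Otherwise $\alpha^-$ is even and precedes $\omega$, so $y_{\alpha^-}>y_\omega$ by Lemma~\ref{l:between}(ii). But $y_{\alpha^-}<1-\varphi^2=\varphi<y_\omega$. Hence $k=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:best}]
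Fix $k,\ell,d$. A move deletes the largest or the smallest key $y$ from one pile, inserts $1-qy$ into the other, and adds $1-qy$ to the total value. The sorted lists of keys, and hence the value of $\mathcal A(k,\ell,d)$, are therefore continuous functions of $(q_1,\dots,q_n)$ that do not depend on how ties are broken. The least value over all arrangements is continuous too. By Lemma~\ref{l:rebuild}, it equals the least value of a candidate on the dense set of algebraically independent points. So the two agree on all of $(0,1)^n$. In the same way, the candidates with $k=0$ suffice when all $p_i\in I$. Lemma~\ref{l:cost} now gives the optimality statements.

There are $O(n^3)$ candidates, of which $O(n^2)$ have $k=0$. With the piles stored as heaps, each is built and evaluated in $O(n\log n)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:one}]
By Lemma~\ref{l:cost}(i), we must minimize the value over arrangements with one row. The proofs of Lemma~\ref{l:between}(i) and Lemma~\ref{l:within} only permute that row, so they apply to this minimum. The statements about different rows are vacuous. Steps 1 and 2 of Lemma~\ref{l:rebuild} then identify the minimizer as some $\mathcal A(0,0,d)$ at algebraically independent points, and continuity covers the rest. With one chain, no keys are compared, so only the ranks matter.
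\end{proof}

\begin{proof}[Proof of Theorem \ref{t:worst}]
We may assume that $n\ge2$. Put $\theta=1/\sqrt2$, so that $q_i\in[\varphi,\theta]$. By backward induction in \eqref{e:y}, all $y_i$ lie in $[\frac12,\theta]$. Let $\kappa(q)=\frac{1-q}{2(1+q)}$. If $y'=1-qy$, then
\[
y'-\frac1{1+q}=\frac{(1-y)^2-(1-y')^2}2-\kappa(q)(y'-y)^2,
\]
as one sees by substituting $y=\frac1{1+q}+v$ and $y'=\frac1{1+q}-qv$. Summing along the order, with $\delta_i=y_i-y_{i+1}$, we obtain
\begin{equation}\label{e:energy}
f=\sum_{i<n}\frac1{1+q_i}+\frac{1+q_n^2}2-\frac{(1-y_1)^2}2-D,
\qquad D=\sum_{i<n}\kappa(q_i)\delta_i^2 .
\end{equation}
The sum $R=\sum_{i\le n}1/(1+q_i)$ does not depend on the order. The bounds on $q_n$ and $y_1$ turn \eqref{e:energy} into
\begin{equation}\label{e:window}
R-0.053-D\ \le\ f\ \le\ R+0.122-D .
\end{equation}
Also, by \eqref{e:y},
\begin{equation}\label{e:delta}
\delta_i+q_i\delta_{i+1}=(q_{i+1}-q_i)\,y_{i+2}\qquad(i\le n-2).
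\end{equation}

(i) Consider first the order $q_1\ge\dots\ge q_n$. Let $g_i$ be the absolute value of the right side of \eqref{e:delta} for $i\le n-2$, and let $g_{n-1}=|\delta_{n-1}|=q_n+q_{n-1}q_n-1$. Then
\[
\sum_ig_i\le\theta(\theta-q_{n-1})+q_{n-1}+q_{n-1}^2-1\le\theta-\tfrac12,
\]
since the middle expression increases with $q_{n-1}$. By \eqref{e:delta}, $|\delta_i|\le\sum_{j\ge i}\theta^{j-i}g_j$. The triangle inequality for the Euclidean norm gives $\|\delta\|\le\sqrt2\,(\theta-\frac12)$. Hence $D\le2\kappa(\varphi)(\theta-\frac12)^2<0.011$, and
\begin{equation}\label{e:sorted}
P+R-0.064\le t^{\uparrow}\le P+R+0.122 .
\end{equation}

For an arbitrary order, put $S=\sum_{i\le n-2}(p_{i+1}-p_i)^2$. By \eqref{e:delta}, $(1+\theta)\|\delta\|\ge\frac12\sqrt S$, so
\[
D\ge\frac{\kappa(\theta)}{4(1+\theta)^2}\,S\ge\frac S{140}.
\]
Together with \eqref{e:window} and \eqref{e:sorted}, this proves (i).

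(ii) Feed the units to the GPTA one at a time. If no unit is waiting, the new unit waits. Otherwise it is pooled with the waiting unit. The lead is then classified, and the other unit waits exactly when the lead is defective. Let $w_i$ be the probability that a unit is waiting after $u_i$ has been handled. Given this event, let $\hat q_i$ be the conditional mean of the $q$-value of the next lead. Then $q_{i+1}\le\hat q_i\le\theta$, and
\[
w_1=1,\qquad w_{i+1}=1-\hat q_iw_i .
\]

A pair with lead $u_a$ and other unit $u_b$ costs $2-q_aq_b=1+p_a+q_ap_b$. This is $1$ plus the expected sum of the $p$-values of the units it classifies. A unit left at the end costs $1=p+q$, and its $q$-value is at most $q_n$. By \eqref{e:cut}, the cost of the GPTA is therefore at most
\[
P+\sum_{i<n}w_i+w_nq_n=P+f(\hat q_1,\dots,\hat q_{n-1},q_n).
\]
By \eqref{e:energy} and $\hat q_i\ge q_{i+1}$, this is at most
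\[
P+R-\frac1{1+q_1}+\frac34-\frac{(1-\theta)^2}2\le P+R+0.122 .
\]
Now (ii) follows from \eqref{e:sorted}.

(iii) Put $\bar q=1-\bar p$. The expansion \eqref{e:expand} has at most $n$ terms of degree $j$. Up to sign, each is a product of the entries in $j$ distinct positions. Samples of size $j$ drawn with and without replacement can be coupled so as to differ with probability at most $\binom j2/n$. The mean of such a product thus differs from $\bar q^{\,j}$ by at most $\binom j2\theta^j/n$. Summing over the terms, and applying \eqref{e:sorted} to $n$ equal probabilities, we get
\[
\mathbb E\,t(\pi)=P+f(\bar q,\dots,\bar q)+O(1)=P+\frac n{1+\bar q}+O(1).
\]
On $[\varphi,\theta]$, the second derivative of $1/(1+q)$ is at least $2/(1+\theta)^3>2/5$. Hence $R-n/(1+\bar q)\ge\frac15\sum_i(p_i-\bar p)^2$, and \eqref{e:sorted} gives (iii).
\end{proof}

\end{document}
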